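# Extreme Inequalities for Group Problems from Lifting Functions with Fixed Heights

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the $\mathrm{CPL}_n$ lifting functions of Richard, Li and Miller when their heights are fixed and their breakpoints and right-hand side vary. In suitable coordinates, the superadditive functions form a polytope, and those that are extreme for the infinite group problem form a finite union of polytopes. Neither set depends on the right-hand side. For rational heights, a finite linear system decides extremality even when the breakpoints are irrational. More generally, for any number of rows, a sufficiently small shear of the graph of a Lipschitz minimal function changes its right-hand side without affecting whether it is extreme. For one row, every piecewise linear extreme function that is continuous on one side of the origin is, away from its jumps, a limit of continuous extreme functions with boundedly many pieces and nearby right-hand sides. For every right-hand side other than $1/2$, we obtain discontinuous extreme functions with arbitrarily many slopes.

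## 1 Introduction

General-purpose cutting planes are easiest to use when a formula gives their coefficients. The group approach of Gomory [9] and of Gomory and Johnson [10] supplies such formulas. A valid function for the infinite group problem with right-hand side $r_0$ produces a cut from any tableau row whose constant term has fractional part $r_0$. The strongest of these functions are the extreme ones. A survey is given by Basu, Hildebrand and Köppe [6].

Richard, Li and Miller [15] construct valid functions by approximate lifting. Their $\mathrm{CPL}_n$ functions have three kinds of parameters: the right-hand side $r_0$, the widths $z$ of the linear pieces, and the heights $\theta$ gained over these pieces. For fixed $r_0$ and $z$, the superadditive functions form a polytope $P\Theta_n(z)$ in $\theta$. Miller, Li and Richard [14] computed its vertices for $n=3$ and $z_1=z_2$, in 53 cases, and gave conditions on $r_0$ and $z_1$ under which they are extreme. Köppe and Zhou [11] later automated and corrected this analysis.

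We ask what happens when the roles of the parameters are exchanged, so that *the heights are fixed and $r_0$ and $z$ vary*. The conditions of [14] hint at the answer. The inequality $3r_0+4z_1\le1$ for their family (c) and the inequality $r_0+8z_1\le 1$ for their families (d) and (n) look unrelated, yet all of them say that $\theta_1\le 1/4$. The right-hand side has disappeared. We show that it always does.

Three lines of earlier work are close to ours. Basu, Hildebrand and Köppe [5, 6] proved that extremality can be tested on a finite grid when the breakpoints are rational, and we adapt their argument. Miller, Li and Richard [14] and Dey et al. [8] obtained particular discontinuous extreme functions as limits of continuous ones. Finally, uniqueness of minimal liftings is known not to depend on the position of the fractional point in a maximal lattice-free set [1, 3]. Basu and Paat [7] extended this result using the change of variables $u\mapsto u+\psi(u)\lambda$, where $\psi$ gives the coefficients of the continuous variables. Basu, Dey and Paat [4] proved a similar invariance for liftings determined by one coefficient. Our shear is this change of variables with the group function in place of $\psi$. Our contribution is that it preserves extremality, although it does not preserve convex combinations.

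In Section 2, we recall lifting functions and group problems. In Section 3, we describe the superadditive and the extreme $\mathrm{CPL}_n$ functions with given heights. In Section 4, we extend the independence from $r_0$ beyond $\mathrm{CPL}_n$ functions and derive new extreme inequalities. Section 5 lists open questions.

The paper makes three main contributions. First, for fixed heights we reduce superadditivity and extremality to linear conditions that do not involve $r_0$ (Proposition 5 and Theorem 7). We also extend the finite test to irrational breakpoints, provided that the heights are rational, or that the values are rational and no piece is horizontal (Theorem 10). Second, we place every Lipschitz extreme function, with any number of rows, in an explicit family of extreme functions whose right-hand sides fill an open set (Theorem 13). Third, we show that every one-row piecewise linear extreme function that is continuous on one side of the origin lies at the end of such a family (Theorem 16). A partial converse yields discontinuous extreme functions with arbitrarily many slopes (Corollary 18). The discontinuous examples reported in [6] have at most three.

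## 2 Lifting functions and group problems

We scale the period $K$ of [14] to one and require positive widths.

**Definition 1** *Let $0<r_0<1$. Let $z_i>0$ and $\theta_i\ge0$, $i=1,\dots,n$, have partial sums $Z_i$ and $\Theta_i$ with $Z_0=\Theta_0=0$, $Z_n=(1-r_0)/2$ and $\Theta_n=1/2$. The $\mathrm{CPL}_n$ function $\phi$ satisfies $\phi(u+1)=\phi(u)+1$ and, on $[0,1]$, interpolates linearly the nodes*
$$(0,0),\qquad (r_0+Z_i,\Theta_i),\qquad (1-Z_i,1-\Theta_i),\qquad i=0,\dots,n.$$
*Its group representation is $f(u)=(u-\phi(u))/r_0$.* □

Let $I=\mathbb R/\mathbb Z$, and identify functions on $I^m$ with $\mathbb Z^m$-periodic functions on $\mathbb R^m$. For $r_0\notin\mathbb Z^m$, the group problem $PI(I^m,r_0)$ consists of the finitely supported $t:I^m\to\mathbb Z_+$ with $\sum_u u\,t(u)=r_0$. A function $f\ge0$ is *valid* if $\sum_u f(u)t(u)\ge1$ for all such $t$. A valid function is *minimal* if no other valid function lies below it, and *extreme* if it is not the average of two distinct valid functions. We write
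$$\Delta f(u,v)=f(u)+f(v)-f(u+v),\qquad E(f)=\{(u,v):\Delta f(u,v)=0\}.$$
For $m=1$, a *piecewise linear* function has finitely many pieces per period and may be discontinuous.

**Theorem 2** ([10]; see also [6, 12])

1. *A periodic function $f\geq 0$ is minimal if and only if $f(0)=0$, $\Delta f\ge0$ (subadditivity), and $f(u)+f(r_0-u)=1$ for all $u$ (complementarity).*
2. *If $m=1$ and $f$ is a continuous piecewise linear extreme function with breakpoints in $\frac1K\mathbb Z$, then the values $f(i/K)$ define a facet of the master cyclic group polyhedron $P(C_{K,Kr_0})$.* □

A bounded subadditive function $g$ is nonnegative, because $g(u)\ge g(ju)/j$ for every positive integer $j$. The group representation of a $\mathrm{CPL}_n$ function always satisfies complementarity. It is therefore minimal exactly when $\phi$ is superadditive.

For a minimal $f$, let $D(f)$ be the vector space of all $\delta$ such that $f\pm\varepsilon\delta$ are minimal for some $\varepsilon>0$. Two valid functions with a minimal average are themselves minimal. Hence $f$ is extreme if and only if $D(f)=\{0\}$. The next two lemmas are standard in substance; compare [6, 8, 13].

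**Lemma 3** *Let $f$ be minimal. A periodic function $\delta$ belongs to $D(f)$ if and only if it is bounded, $\delta(r_0)=0$, and $|\Delta\delta|\le C\Delta f$ for some $C>0$. If $f\pm\delta$ are minimal, then $|\Delta\delta|\le\Delta f$ and*
$$|\delta(u+d)-\delta(u)|\le 2f(d)+f(u)-f(u+d)\le 2f(d)+f(-d).\tag{1}$$

**Proof** If $f\pm\delta$ are minimal, Theorem 2 gives $|\delta|\le f\le1$, $\delta(r_0)=0$ and $|\Delta\delta|\le\Delta f$. Then (1) follows from $\delta(u+d)-\delta(u)=\delta(d)-\Delta\delta(u,d)$. Conversely, the functions $f\pm\delta/C$ are bounded and subadditive, hence nonnegative. They vanish at $0$ and satisfy complementarity because $(0,0)$ and $(u,r_0-u)$ lie in $E(f)$. □

**Lemma 4** *Let $m=1$ and let $f$ be continuous, piecewise linear and minimal. Then $D(f)$ consists of the periodic Lipschitz functions $\delta$ with $\delta(r_0)=0$ and $\Delta\delta=0$ on $E(f)$.*

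**Proof** Necessity follows from Lemma 3. For sufficiency, triangulate $[0,1]^2$ so that $\Delta f$ is affine on each triangle, and let $c$ be its least positive value at a vertex. Suppose that a point has total barycentric weight $\omega$ on vertices outside $E(f)$. Then $\Delta f\ge c\omega$ at this point, and its distance to $E(f)$ is at most $\sqrt2\,\omega$. Since $\Delta\delta$ is Lipschitz and vanishes on $E(f)$, we obtain $|\Delta\delta|\le C\Delta f$. □

## 3 $\mathrm{CPL}_n$ functions with fixed heights

In this section, we fix $\theta$. In place of the widths we use the values $\gamma_i=f(r_0+Z_i)$. They satisfy $\gamma_0=1$, $\gamma_n=1/2$ and
$$z_i=\theta_i+r_0(\gamma_i-\gamma_{i-1}),\qquad i=1,\dots,n.\tag{2}$$
Write $\gamma=(\gamma_1,\dots,\gamma_{n-1})$. We call $(r_0,\gamma)$ *admissible* if $r_0>0$ and the widths (2) are positive. Admissible pairs correspond bijectively to the parameters $(r_0,z)$ of Definition 1.

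### 3.1 Inequality description of the superadditive functions

From left to right, the nodes of $\phi$ are $(Y_j+r_0G_j,\,Y_j)$, $j\in\mathbb Z$. Here $(Y_j,G_j)$ runs through
$$(0,0),\ (\Theta_0,\gamma_0),\dots,(\Theta_n,\gamma_n),\ (1-\Theta_{n-1},1-\gamma_{n-1}),\dots,(1-\Theta_1,1-\gamma_1)$$
and the translates of this list by $\mathbb Z\times\{0\}$. Let $\mathcal Y=\{Y_j:j\in\mathbb Z\}$.

For any $\gamma\in\mathbb R^{n-1}$, define periodic functions $\xi^-_\gamma$ and $\xi^+_\gamma$ as follows. For $Y_j<y<Y_{j+1}$, both interpolate linearly between $G_j$ and $G_{j+1}$. For $y\in\mathcal Y$, they equal $G_j$ for the least and the greatest $j$ with $Y_j=y$, respectively. Thus $\xi_\gamma^+(y)$ is the right limit of $\xi^-_\gamma$ at $y$. For admissible parameters,
$$\phi^{-1}(y)=[\,y+r_0\xi^-_\gamma(y),\ y+r_0\xi^+_\gamma(y)\,].\tag{3}$$
Put
$$A_\gamma(y,y')=\xi^-_\gamma(y)+\xi^-_\gamma(y')-\xi^-_\gamma(y+y'),\qquad B_\gamma(y,y')=\xi^-_\gamma(y)+\xi^-_\gamma(y')-\xi^+_\gamma(y+y').$$
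These expressions are affine in $\gamma$ and do not involve $r_0$.

The lines on which $y$, $y'$ or $y+y'$ belongs to $\mathcal Y$ divide the plane into points, open segments and open polygons, which we call *cells*. There are $O(n^2)$ cells modulo $\mathbb Z^2$, each with at most six vertices. Both $A_\gamma$ and $B_\gamma$ are affine on each cell. Define
$$Q(\theta)=\{\gamma\in[0,1]^{n-1}: A_\gamma\ge0\text{ on }\mathbb R^2\}.$$

**Proposition 5** *The set $Q(\theta)$ is a polytope defined by $O(n^2)$ inequalities. For admissible $(r_0,\gamma)$, the function $\phi$ is superadditive if and only if $\gamma\in Q(\theta)$.*

**Proof** The function $A_\gamma$ is nonnegative on a cell exactly when its affine extension is nonnegative at the vertices of that cell. This proves the first statement.

Let $\chi(y)=\min\{u:\phi(u)\ge y\}$. By (3), $\Delta\chi=r_0A_\gamma$. If $\phi$ is superadditive, then $\phi(\chi(y)+\chi(y'))\ge y+y'$, so $\Delta\chi\ge0$. Moreover, the $\gamma_i$ are values of a minimal function and lie in $[0,1]$. Conversely, if $\Delta\chi\ge0$, then
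$$u+v\ge\chi(\phi(u))+\chi(\phi(v))\ge\chi(\phi(u)+\phi(v)).$$
Applying the nondecreasing function $\phi$ gives $\phi(u+v)\ge\phi(u)+\phi(v)$. □

### 3.2 Extreme functions with given heights

Let $H(\gamma)=\{(y,y'):B_\gamma(y,y')\le0\}$. The next lemma shows that this set determines all perturbations of $f$.

**Lemma 6** *Let $(r_0,\gamma)$ be admissible with $\gamma\in Q(\theta)$. Then $D(f)$ consists of the functions $\eta\circ\phi$, where $\eta$ is periodic and Lipschitz and $\Delta\eta=0$ on $H(\gamma)$.*

**Proof** A pair $(u,v)$ lies in $E(f)$ exactly when $\phi(u)+\phi(v)=\phi(u+v)$. We claim that
$$H(\gamma)=\{(\phi(u),\phi(v)):(u,v)\in E(f)\}.\tag{4}$$
If $(u,v)\in E(f)$ has heights $(y,y')$, then $\chi(y)+\chi(y')\le u+v\le\max\phi^{-1}(y+y')$. By (3), $B_\gamma(y,y')\le0$. Conversely, $B_\gamma(y,y')\le0\le A_\gamma(y,y')$ means that $\chi(y)+\chi(y')\in\phi^{-1}(y+y')$. Hence $(\chi(y),\chi(y'))\in E(f)$, and (4) follows.

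Let $\eta$ be as stated. By (4), $(0,0)\in H(\gamma)$, so $\eta(\phi(r_0))=\eta(0)=0$. Lemma 4 and (4) now give $\eta\circ\phi\in D(f)$.

Conversely, let $\delta\in D(f)$. Since $f$ is linear on $[0,r_0]$, the continuous function $\delta$ is additive there, hence linear. As $\delta(r_0)=0$, it vanishes on $[0,r_0]$. If $0\le d\le r_0$ and $\phi(u+d)=\phi(u)$, then $(u,d)\in E(f)$, and so $\delta(u+d)=\delta(u)$. Thus $\delta$ is constant on the fibers of $\phi$, and $\delta=\eta\circ\phi$ for a periodic $\eta$. This function is Lipschitz on each $[Y_j,Y_{j+1}]$, hence on $\mathbb R$. By (4), $\Delta\eta=0$ on $H(\gamma)$. □

**Theorem 7** *For every $\theta$ there is a set $X(\theta)\subseteq Q(\theta)$, independent of $r_0$, with the following properties.*

1. *For admissible $(r_0,\gamma)$, the function $f$ is extreme for $PI(I,r_0)$ if and only if $\gamma\in X(\theta)$.*
2. *$X(\theta)$ is a finite union of polytopes, which are rational if $\theta$ is rational.*
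3. *If all $\theta_i$ are positive, every point of $X(\theta)$ is a vertex of $Q(\theta)$.*

**Proof** Call a subset of the plane *rigid* if $\eta=0$ is the only periodic Lipschitz function with $\Delta\eta=0$ on it. Let $X(\theta)$ be the set of $\gamma\in Q(\theta)$ for which $H(\gamma)$ is rigid.

1. Extreme functions are minimal, so this follows from Proposition 5 and Lemma 6.

2. Let $\gamma\in Q(\theta)$, and let $(y,y')$ lie in a cell $F$ that is not a point. One of its coordinates, say $y$, is not in $\mathcal Y$. Then $\xi^-_\gamma$ is continuous at $y$, and
$$B_\gamma(y,y')=\lim_{\varepsilon\downarrow0}A_\gamma(y+\varepsilon,y')\ge0.$$
A nonnegative affine function on a relatively open convex set vanishes everywhere or nowhere. Hence $H(\gamma)$ is a union of cells. It contains a cell $F$ exactly when $B_\gamma(p_F)\le0$, where $p_F$ is the average of the vertices of $F$. Supersets of rigid sets are rigid, so
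$$X(\theta)=\bigcup_{\mathcal F}\{\gamma\in Q(\theta):B_\gamma(p_F)\le0\text{ for all }F\in\mathcal F\}.$$
Here $\mathcal F$ ranges over the finitely many $\mathbb Z^2$-periodic families of cells whose union is rigid. Each set in this union is a polytope, and it is rational when $\theta$ is.

3. For every $\gamma$, the functions $\xi^-_\gamma$ and $\xi^+_\gamma$ now agree and are continuous outside $\mathbb Z$. There they satisfy $\xi^-_\gamma(y)+\xi^-_\gamma(-y)=1$. At an integer, $\xi^-_\gamma$ has value $0$, left limit $0$ and right limit $1$.

   Suppose that $\gamma$ is the midpoint of distinct points $\gamma',\gamma''\in Q(\theta)$. Then $\eta=\xi^-_{\gamma'}-\xi^-_{\gamma''}$ is nonzero, periodic, Lipschitz and odd. Let $(y,y')\in H(\gamma)$. If $y+y'\in\mathbb Z$, oddness gives $\Delta\eta(y,y')=0$. Otherwise $A_\gamma(y,y')=B_\gamma(y,y')\le0$. This forces $A_{\gamma'}(y,y')=A_{\gamma''}(y,y')=0$, and again $\Delta\eta(y,y')=0$. Thus $H(\gamma)$ is not rigid. □

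In particular, for fixed heights, extremality is a closed condition on the admissible parameters. This is false without fixing the heights for general continuous functions with a given number of pieces; see [6]. For positive heights, the extreme functions form finitely many families (2), each parametrized by $r_0$.

**Example 8** *Family (c) of [14] has $\theta_1=(r_0+z_1)/(1+r_0)$, so its condition $3r_0+4z_1\le1$ reads $\theta_1\le1/4$. Family (n), and family (d) with $r_0=2z_1$, have $\theta_1=2z_1/(1-r_0)$. Their condition $r_0+8z_1\le1$ also reads $\theta_1\le1/4$.*

*Köppe and Zhou [11, Theorem 8.1] found by computer a three-slope family with $z_1=a$, $z_3=b/2$ and*
$$\gamma_1=\frac{r_0^2+r_0a-3r_0b-3ab+b}{r_0^2+r_0-3br_0},\qquad\gamma_2=\frac{r_0-b}{2r_0}.$$
*It is extreme when $0\le b\le r_0$ and $3r_0+4a-b\le1$. Its heights are $\theta=(\theta_1,\frac12-\theta_1,0)$, where $\theta_1=(r_0+a-b)/(1+r_0-3b)$. The last condition is once more $\theta_1\le1/4$. With $\beta=b/r_0$, the family lies on the segment*
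$$\gamma=\Big(\theta_1+\beta(1-3\theta_1),\ \frac{1-\beta}2\Big),\qquad 0\le\beta\le1.\qquad□$$

### 3.3 A finite test without rational breakpoints

Lemma 6 suggests placing a grid on the heights instead of on the breakpoints. In fact, other linear combinations of the two coordinates of the graph can be used as well.

Let $f$ be any continuous piecewise linear minimal function for $PI(I,r_0)$. Its breakpoints include $r_0$ and the integers. Let
$$h(u)=\alpha u+\beta f(u)$$
be integral at every breakpoint. In particular, $\alpha=h(1)\in\mathbb Z$. A *link* is the closure of a component of $\{u:h(u)\notin\mathbb Z\}$. On a link $L$, the function $f$ is affine, and $h$ is an affine bijection onto an interval $[j,j+1]$ with $j\in\mathbb Z$. For $s\in[0,1]$, let $L(s)$ be the point of $L$ at which $h=j+s$.

**Lemma 9** *Up to exchanging its coordinates, every pair $(u,v)\in E(f)$ is of one of the following types, where $L,L',L''$ are links.*

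(a) *$h(u)$, $h(v)$ and $h(u+v)$ are integers.*

(b) *$h(v)\in\mathbb Z$, and $(u,v)$ lies on a segment $\{(L(s),v):s\in[0,1]\}\subseteq E(f)$ on which $L(s)+v=L''(s)$.*

(c) *$h(u+v)\in\mathbb Z$, and $(u,v)$ lies on a segment $\{(L(s),L'(1-s)):s\in[0,1]\}\subseteq E(f)$ on which $L(s)+L'(1-s)=u+v$.*

(d) *For some $\kappa\in\{0,1\}$, the pair lies in a triangle $\{(L(s),L'(s')):s,s',s+s'-\kappa\in[0,1]\}\subseteq E(f)$ on which $L(s)+L'(s')=L''(s+s'-\kappa)$.*

**Proof** Since $h(u)+h(v)=h(u+v)$, the number of nonintegers among these three values is zero, two or three. The corresponding points are interior to links.

The pair $(u,v)$ minimizes $\Delta f$. Moving two of the points $u,v,u+v$ while keeping the third fixed shows that $f$ has the same slope at any two of them that are not breakpoints. The links involved therefore have the form $L(s)=L(0)+se$ with a common $e$, and $f$ has a common slope on them. Sliding the points along these links preserves both the relation between the points and the equality $\Delta f=0$. This gives (b) or (c) when two values are nonintegral, and (d) when three are. □

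**Theorem 10** *Let $f$ and $h$ be as above. Assume that either*

(i) *$h$ is constant on no piece of $f$, or*

(ii) *$f$ is the group representation of a $\mathrm{CPL}_n$ function $\phi$, and $h=N\phi$ for a positive integer $N$.*

*Let $U=\{u:3h(u)\in\mathbb Z\}$, which has finitely many components modulo one. Then $f$ is extreme if and only if $\delta=0$ is the only periodic function on $U$ that is constant on each component and satisfies*
$$\delta(r_0)=0,\qquad\delta(u)+\delta(v)=\delta(u+v)\quad\text{for all }(u,v)\in E(f)\cap U^2.\tag{5}$$

**Proof** Let $\delta$ be a nonzero solution, and extend it to $\mathbb R$ by linear interpolation. Apply Lemma 9 to $3h$. On pairs of type (a), $\Delta\delta$ vanishes by (5). On each segment or triangle it is affine, and the vertices are of type (a). Hence $\Delta\delta=0$ on $E(f)$, and $f$ is not extreme by Lemma 4.

Conversely, let $0\neq\delta\in D(f)$. It is constant on the components of $U$. This is trivial under (i) and follows from Lemma 6 under (ii). If $\delta$ is nonzero on $U$, its restriction is a nonzero solution.

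Assume now that $\delta$ vanishes on $U$. Choose a link $L_0$ of $h$ and $t\in(0,1)$ with $\delta(L_0(t))\ne0$. Define $\delta'=0$ wherever $h$ is integral and, on every link $L$ of $h$,
$$\delta'(L(1/3))=\delta(L(t)),\qquad\delta'(L(2/3))=\delta(L(1-t)).$$
Then $\delta'$ is nonzero, periodic and constant on the components of $U$, and $\delta'(r_0)=0$. We verify (5) by applying Lemma 9 to $h$.

- In type (a), all three terms vanish.
- In type (b), $\delta(L(s))=\delta(L''(s))$ for all $s$. The cases $s=t$ and $s=1-t$ are the required equations.
- In type (c), $\delta(L(s))+\delta(L'(1-s))=0$ for all $s$, and the same two cases suffice.
- In type (d) with $\kappa=0$, setting $s=0$ or $s'=0$ shows that $\delta\circ L=\delta\circ L'=\delta\circ L''$. This continuous function is additive on $[0,1]$ and vanishes at $1$, so it is zero. Hence $\delta'$ vanishes on the three links. For $\kappa=1$, replace each parameter $s$ by $1-s$. □

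For $h(u)=qu$, Theorem 10 is the test of [5] and [6, Theorem 8.6] for breakpoints in $\frac1q\mathbb Z$. Two other choices place no rationality assumption on the breakpoints or on $r_0$. If $N\theta$ is integral, $h=N\phi$ gives a system with $3N$ unknowns. If a continuous piecewise linear minimal function has no horizontal piece and its values at the breakpoints lie in $\frac1N\mathbb Z$, we may take $h=Nf$.

## 4 New inequalities for group problems from shearing

The nodes of the graph of a group representation are $(Y_j+r_0G_j,\,G_j)$. Replacing $r_0$ by $r_0-\lambda$, with $\theta$ and $\gamma$ fixed, therefore applies the shear $(u,t)\mapsto(u-t\lambda,t)$ to this graph. In Section 4.1, we study this operation for general minimal functions. We apply it to continuous functions in Section 4.2 and to discontinuous functions in Section 4.3.

### 4.1 Shearing minimal functions

In this subsection, $m$ is arbitrary and no continuity is assumed.

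**Definition 11** *Let $f$ be minimal for $PI(I^m,r_0)$. For $\lambda\in\mathbb R^m$, let $\sigma_f(\lambda)=\sup_{t>0}f(t\lambda)/t$. If $\sigma_f(\lambda)<1$, the shear of $f$ by $\lambda$ is*
$$f_\lambda(w)=\inf\{t\in\mathbb R:f(w+t\lambda)\le t\}.$$
*We write $T(u)=u-f(u)\lambda$.* □

Put $\sigma=\sigma_f(\lambda)<1$. By subadditivity, $t\mapsto f(u+t\lambda)-\sigma t$ is nonincreasing. Hence the limits
$$a(u)=\lim_{t\downarrow0}f(u+t\lambda),\qquad b(u)=\lim_{t\downarrow0}f(u-t\lambda)$$
exist, and $a(u)\le f(u)\le b(u)$.

**Lemma 12** *The function $f_\lambda$ is minimal for $PI(I^m,r_0-\lambda)$. It satisfies*
$$f_\lambda(u-s\lambda)=s\iff a(u)\le s\le b(u),\tag{6}$$
*and in particular $f_\lambda\circ T=f$. For $t\ge0$,*
$$f_\lambda(-t\lambda)\le t,\qquad f_\lambda(t\lambda)\le\frac{\sigma t}{1-\sigma}.\tag{7}$$

**Proof** The function $q_w(t)=f(w+t\lambda)-t$ is strictly decreasing. It is positive for $t<0$ and nonpositive at $t=1$. Thus $f_\lambda(w)$ is the unique point at which $q_w$ changes sign, and it lies in $[0,1]$. The right and left limits of $q_{u-s\lambda}$ at $s$ are $a(u)-s$ and $b(u)-s$, which proves (6). In particular $f_\lambda(0)=0$. Periodicity is clear.

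If $t>f_\lambda(w)$ and $t'>f_\lambda(w')$, then $q_{w+w'}(t+t')\le q_w(t)+q_{w'}(t')<0$. Hence $f_\lambda$ is subadditive. Complementarity of $f$ gives $q_{r_0-\lambda-w}(1-t)=-q_w(t)$, so $f_\lambda(r_0-\lambda-w)=1-f_\lambda(w)$. In particular $r_0-\lambda\notin\mathbb Z^m$, and $f_\lambda$ is minimal.

Finally, $q_{-t\lambda}(t)=-t\le0$. For $s=\sigma t/(1-\sigma)$, we have $q_{t\lambda}(s)\le\sigma(t+s)-s=0$. This proves (7). □

The shear of an average is generally not the average of the shears. We therefore do not shear the functions $f\pm\delta$. Instead, we carry each perturbation along the single map $T$.

**Theorem 13** *Let $f$ be minimal for $PI(I^m,r_0)$ and let $\sigma_f(\lambda)<1$.*

1. *The map $\delta\mapsto\delta\circ T$ is a linear injection of $D(f_\lambda)$ into $D(f)$. Hence $f_\lambda$ is extreme for $PI(I^m,r_0-\lambda)$ whenever $f$ is extreme.*
2. *If moreover $\sigma_f(-\lambda)<\infty$, this map is bijective. Hence $f_\lambda$ is extreme if and only if $f$ is.*

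*For Lipschitz $f$, both assumptions hold for all $\lambda$ in a neighborhood of the origin.*

**Proof** 1. Let $\delta\in D(f_\lambda)$, scaled so that $f_\lambda\pm\delta$ are minimal. Put $c=1/(1-\sigma)$. By (1) and (7),
$$|\delta(w+t\lambda)-\delta(w)|\le3c|t|\qquad\text{for all }w\text{ and }t.\tag{8}$$
The function $\delta\circ T$ is bounded and periodic, and $\delta(T(r_0))=\delta(r_0-\lambda)=0$.

Given $u$ and $v$, put $d=\Delta f(u,v)\ge0$ and $w=T(u+v)$. Then $T(u)+T(v)=w-d\lambda$. Using $f_\lambda\circ T=f$, subadditivity and (7), we obtain
$$\Delta f_\lambda(T(u),T(v))=d+f_\lambda(w)-f_\lambda(w-d\lambda)\le d+f_\lambda(d\lambda)\le cd.$$
Furthermore,
$$\Delta(\delta\circ T)(u,v)=\Delta\delta(T(u),T(v))+\delta(w-d\lambda)-\delta(w).$$
Since $|\Delta\delta|\le\Delta f_\lambda$, these relations and (8) give $|\Delta(\delta\circ T)|\le4c\,\Delta f$. By Lemma 3, $\delta\circ T\in D(f)$.

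For injectivity, suppose that $\delta\circ T=0$, and fix $w$. Put $\tau=f_\lambda(w)$, $u=w+\tau\lambda$, $a=a(u)$ and $b=b(u)$. By (6), $a\le\tau\le b$. By (8), the function $p(s)=\delta(u-s\lambda)$ is continuous. For every $t$,
$$p\big(f(u+t\lambda)-t\big)=\delta(T(u+t\lambda))=0.$$
Letting $t\to0$ from each side gives $p(a)=p(b)=0$. For $a\le s\le s+t\le b$, relations (6) and (7) give
$$0\le\Delta f_\lambda(u-s\lambda,-t\lambda)=f_\lambda(-t\lambda)-t\le0.$$
Therefore $p(s+t)-p(s)=\delta(-t\lambda)$ does not depend on $s$. It follows that $p$ is affine on $[a,b]$, and hence zero there. Thus $\delta(w)=p(\tau)=0$.

2. Let $\sigma'=\sigma_f(-\lambda)$. For $t>0$ and $s=\sigma't/(1+\sigma')$, we have $f(-t\lambda+s\lambda)\le\sigma'(t-s)=s$. Hence $\sigma_{f_\lambda}(-\lambda)\le\sigma'/(1+\sigma')<1$, and $f_\lambda$ can be sheared by $-\lambda$.

The strictly decreasing function $t\mapsto f_\lambda(u-t\lambda)-t$ vanishes at $t=f(u)$, so $(f_\lambda)_{-\lambda}=f$. The map associated with this second shear is $T'(w)=w+f_\lambda(w)\lambda$, and $T'\circ T$ is the identity. If $\tilde\delta\in D(f)$, part 1 gives $\tilde\delta\circ T'\in D(f_\lambda)$, and $(\tilde\delta\circ T')\circ T=\tilde\delta$. □

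### 4.2 Continuous extreme inequalities and facets

From now on, $m=1$. Write $s^+=\sigma_f(1)$ and $s^-=\sigma_f(-1)$. For a continuous piecewise linear minimal function, subadditivity shows that $s^+$ and $-s^-$ are the slopes to the right and to the left of the origin, and that all slopes lie between them.

**Corollary 14** *Let $f$ be a continuous piecewise linear extreme function for $PI(I,r_0)$ with breakpoints $u_i$, and let*
$$r_0-1/s^+<r<r_0+1/s^-.$$
*The function interpolating the points $\big(u_i+(r-r_0)f(u_i),\,f(u_i)\big)$ is extreme for $PI(I,r)$. It has as many pieces and as many slopes as $f$. If its breakpoints lie in $\frac1K\mathbb Z$, it defines a facet of $P(C_{K,Kr})$.*

**Proof** For $\lambda=r_0-r$, we have $\sigma_f(\lambda)<1$. The map $T$ is an increasing homeomorphism, and the function described is $f_\lambda$. Slopes are transformed by the injective map $s\mapsto s/(1-\lambda s)$. Apply Theorems 13 and 2. □

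Köppe and Zhou [11] sought to embed the sporadic extreme functions found by computer in parametric families. Corollary 14 gives such a family for every continuous piecewise linear extreme function, including the 28-slope function of [12]. For a $\mathrm{CPL}_n$ function we have $s^+=1/r_0$, so the family contains a member for every smaller positive right-hand side.

**Example 15** *Consider family (g) of [14] with $r_0=1/10$ and $z_1=z_2=1/5$. It is extreme by [14, Theorem 24]. Its parameters are $\theta=(\frac27,\frac17,\frac1{14})$ and $\gamma=(\frac17,\frac57)$, and $s^-=30/7$. Hence, for every $r\in(0,1/3)$, the three-slope function through*
$$(0,0),\ (r,1),\ \big(\tfrac{2+r}7,\tfrac17\big),\ \big(\tfrac{3+5r}7,\tfrac57\big),\ \big(\tfrac{4+2r}7,\tfrac27\big),\ \big(\tfrac{5+6r}7,\tfrac67\big),\ (1,0)$$
*is extreme for $PI(I,r)$. Only the member with $r=1/10$ satisfies $z_1=z_2$. The family gives a facet of $P(C_{K,R})$ whenever $0<3R<K$ and $7$ divides $2K+R$.* □

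### 4.3 Discontinuous extreme inequalities

In [14, Theorem 25], one discontinuous extreme function appears as a limit of $\mathrm{CPL}_3$ functions. We now show that such limits are the rule for functions that are continuous on one side of the origin. The reflection $u\mapsto-u$ exchanges the extreme functions for $r_0$ and $1-r_0$, so it suffices to treat one side.

**Theorem 16** *Let $f$ be a piecewise linear extreme function for $PI(I,r_0)$ that is continuous from the right at $0$. Suppose that it has $p$ pieces and $j$ discontinuities per period. Then $s^+<\infty$. For $0<\lambda<1/s^+$, the function $f_\lambda$ is a continuous piecewise linear extreme function for $PI(I,r_0-\lambda)$ with at most $p+j$ pieces. Moreover, $f_\lambda(w)\to f(w+)$ for every $w$ as $\lambda\downarrow0$.*

**Proof** The function $f$ is linear to the right of the origin, so $s^+<\infty$ by subadditivity. Theorem 13 shows that $f_\lambda$ is extreme. By (6), its graph is obtained by adding a vertical segment to the graph of $f$ at each jump and then shearing. This gives continuity and the bound on the number of pieces.

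For the limit, put $s=f_\lambda(w)$ and $u=w+s\lambda$, so that $f(u+)\le s\le f(u-)$. If $s=0$, then $s=f(w+)$. Otherwise $w<u\le w+\lambda$, and both bounds tend to $f(w+)$. □

Theorem 13 gives no converse here, because $s^-=\infty$ when $f$ has a jump. The next result gives a converse when only two pieces become vertical.

**Theorem 17** *Let $f$ be a continuous piecewise linear extreme function for $PI(I,r_0)$, where $0<r_0<1$. Suppose that, modulo one, the slope $-s^-$ occurs exactly on $J=[-\ell,0]$ and $J'=[r_0,r_0+\ell]$, where $r_0+2\ell<1$. Put*
$$\mu=1/s^-,\qquad\rho=r_0+\mu,\qquad S(u)=u+\mu f(u),$$
*and assume that $\rho\ne1/2$. Define a periodic function $g$ by $g(0)=0$, $g(\rho)=1$, and $g(S(u))=f(u)$ for $u\notin(J\cup J')+\mathbb Z$. Then $g$ is a piecewise linear extreme function for $PI(I,\rho)$. It has one slope fewer than $f$ and is discontinuous exactly at $0$ and $\rho$.*

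**Proof** The map $S$ is continuous and nondecreasing, and $S(u+1)=S(u)+1$. It collapses $J$ to $0$ and $J'$ to $\rho\in(0,1)$, and it is strictly increasing away from these intervals and their translates. Hence $g$ is well defined. Its slopes are $s/(1+\mu s)$ for the slopes $s\ne-s^-$ of $f$. It is Lipschitz on $[0,\rho]$ and on $(\rho,1)$. With $\omega=f(-\ell)>0$, we have $g(0-)=\omega$ and $g(\rho+)=1-\omega$. We call $w$ *special* if $w\equiv0$ or $w\equiv\rho\pmod1$.

*Minimality.* Complementarity follows from $S(r_0-u)=\rho-S(u)$. Given $w$ and $w'$, write $w=S(u)$ and $w'=S(u')$ with $g(w)=f(u)$ and $g(w')=f(u')$. If $w+w'$ is special, $\Delta g(w,w')\ge0$ follows from nonnegativity or complementarity. Otherwise $w+w'$ has a unique preimage $u''$ under $S$. Since $w+w'\ge S(u+u')$, we have $u''\ge u+u'$. Therefore
$$\mu g(w+w')=w+w'-u''\le w+w'-u-u'=\mu\big(g(w)+g(w')\big).$$

*Extremality.* Let $g\pm\delta$ be minimal. Then $\delta(w)+\delta(\rho-w)=0$, and
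$$\Big|\sum_{i=1}^3\delta(w_i)\Big|\le\sum_{i=1}^3g(w_i)-1\qquad\text{whenever }w_1+w_2+w_3=\rho.\tag{9}$$
The first inequality in (1), with $d>0$, shows that $\delta$ is Lipschitz on $[0,\rho]$ and on $(\rho,1)$. Put $c=\delta(0-)/\omega$, so that $\delta(\rho+)=-c\omega$. Define a periodic function by
$$\hat\delta=cf\ \text{ on }J,\qquad\hat\delta=c(f-1)\ \text{ on }J',\qquad\hat\delta=\delta\circ S\ \text{ elsewhere}.$$
It is continuous at the ends of $J$ and $J'$, hence Lipschitz. It satisfies $\hat\delta(r_0)=0$ and $\hat\delta(u)+\hat\delta(r_0-u)=0$.

We claim that $\hat\delta\in D(f)$. By Lemma 4, it suffices to show that $\sum\hat\delta(u_i)=0$ whenever $u_1+u_2+u_3=r_0$ and $\sum f(u_i)=1$. The points $w_i=S(u_i)$ then sum to $\rho$. After relabeling, there are three cases.

*Case 1: no $w_i$ is special.* Then $\sum g(w_i)=1$, and (9) applies.

*Case 2: $w_1\equiv0$.* Then $w_2+w_3\equiv\rho$. If one of $w_2,w_3$ is special, they are congruent to $0$ and $\rho$ in some order, and $\sum\hat\delta(u_i)=c(\sum f(u_i)-1)=0$. Otherwise complementarity gives $f(u_2)+f(u_3)=1$ and $\hat\delta(u_2)+\hat\delta(u_3)=0$. Hence $\hat\delta(u_1)=cf(u_1)=0$ as well.

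*Case 3: $w_1\equiv\rho$ and no $w_i$ is congruent to $0$.* Then $w_2+w_3\equiv0$. Since $\rho\neq1/2$, we may assume that $w_3$ is not special. We have $f(u_i)\ge g(w_i+)$ for $i=1,2$. Apply (9) to $(w_1+\varepsilon,\,w_2+\varepsilon,\,w_3-2\varepsilon)$ and let $\varepsilon\downarrow0$:
$$|\delta(w_1+)+\delta(w_2+)+\delta(w_3)|\le g(w_1+)+g(w_2+)+g(w_3)-1\le\sum f(u_i)-1=0.$$
Thus $f(u_i)=g(w_i+)$ for $i=1,2$. By the definition of $\hat\delta$, this gives $\hat\delta(u_i)=\delta(w_i+)$, and the required sum vanishes.

This proves the claim. Since $f$ is extreme, $\hat\delta=0$. So $\delta$ vanishes at all points that are not special. As $\delta(0)=\delta(\rho)=0$, we conclude that $\delta=0$. □

**Corollary 18** *Let $k\ge2$, and let $r\in(0,1)$ satisfy*
$$\min\{r,1-r\}\le\frac{2^{k-1}-1}{2^k-1}.$$
*Then $PI(I,r)$ has a piecewise linear extreme function with exactly $k$ slopes and exactly two discontinuities per period. For every $r\ne1/2$, this holds for all sufficiently large $k$.*

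**Proof** For $0<b\le1/2$, Basu, Conforti, Di Summa and Paat [2, Section 2 and Proposition 4.1] construct a continuous piecewise linear extreme function $\pi_{k+1}$ for $PI(I,b)$ with $k+1$ slopes. Its largest slope is $(2^{k-1}-b)/(b-b^2)$. This slope occurs exactly on $[0,\ell]$ and $[b-\ell,b]$, where $\ell=8^{1-k}b$.

The function $f(u)=\pi_{k+1}(-u)$ satisfies the assumptions of Theorem 17 with $r_0=1-b$, since $2\ell<b$ and $\rho>r_0\ge1/2$. The resulting function has $k$ slopes, and
$$1-\rho=b-\frac{b-b^2}{2^{k-1}-b}=\frac{b\,(2^{k-1}-1)}{2^{k-1}-b}.$$
As $b$ runs through $(0,1/2]$, this takes every value in $\big(0,\frac{2^{k-1}-1}{2^k-1}\big]$. Reflection gives the remaining right-hand sides. □

## 5 Conclusion and future research directions

In this paper, we studied $\mathrm{CPL}_n$ functions with fixed heights. In the coordinates $(\theta,\gamma)$, the right-hand side only determines whether the widths are positive, and the conditions for superadditivity and extremality are polyhedral. The same point of view gave a finite test for rational heights and an operation that moves Lipschitz extreme functions between right-hand sides. It also connected continuous and discontinuous extreme functions in both directions.

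Several cases remain open. The shear is not available for one-row functions that are discontinuous on both sides of the origin. Theorem 17 treats only two jumps and excludes the right-hand side $1/2$. Theorem 10 with $h=Nf$ excludes horizontal pieces. We also do not know an analogous operation for facets of finite group problems whose interpolations are not extreme. On the computational side, searches such as those of [11] could be run in the coordinates $(\theta,\gamma)$. This removes one parameter, and each function found then gives a cut for every row whose right-hand side lies in an explicit interval.

## References

[1] G. Averkov and A. Basu. Lifting properties of maximal lattice-free polyhedra. *Mathematical Programming*, 154:81–111, 2015.

[2] A. Basu, M. Conforti, M. Di Summa, and J. Paat. Extreme functions with an arbitrary number of slopes. *Mathematical Programming*, 172:303–327, 2018. Numbering as in arXiv:1701.06700.

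[3] A. Basu, G. Cornuéjols, and M. Köppe. Unique minimal liftings for simplicial polytopes. *Mathematics of Operations Research*, 37:346–355, 2012.

[4] A. Basu, S.S. Dey, and J. Paat. Nonunique lifting of integer variables in minimal inequalities. *SIAM Journal on Discrete Mathematics*, 33:755–783, 2019.

[5] A. Basu, R. Hildebrand, and M. Köppe. Equivariant perturbation in Gomory and Johnson's infinite group problem. I. The one-dimensional case. *Mathematics of Operations Research*, 40:105–129, 2015.

[6] A. Basu, R. Hildebrand, and M. Köppe. Light on the infinite group relaxation, I and II. *4OR*, 14, 2016. arXiv:1410.8584.

[7] A. Basu and J. Paat. Operations that preserve the covering property of the lifting region. *SIAM Journal on Optimization*, 25:2313–2333, 2015.

[8] S.S. Dey, J.-P.P. Richard, Y. Li, and L.A. Miller. On the extreme inequalities of infinite group problems. *Mathematical Programming*, 121:145–170, 2010.

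[9] R.E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and Its Applications*, 2:451–558, 1969.

[10] R.E. Gomory and E.L. Johnson. Some continuous functions related to corner polyhedra, I and II. *Mathematical Programming*, 3:23–85 and 359–389, 1972.

[11] M. Köppe and Y. Zhou. Toward computer-assisted discovery and automated proofs of cutting plane theorems. arXiv:1604.03649, 2016.

[12] M. Köppe and Y. Zhou. New computer-based search strategies for extreme functions of the Gomory–Johnson infinite group problem. *Mathematical Programming Computation*, 9:419–469, 2017.

[13] M. Köppe and Y. Zhou. Facets, weak facets, and extreme functions of the Gomory–Johnson infinite group problem. *Mathematical Programming*, 187:195–252, 2021.

[14] L.A. Miller, Y. Li, and J.-P.P. Richard. New inequalities for finite and infinite group problems from approximate lifting. *Naval Research Logistics*, 55:172–191, 2008. Numbering as in the preprint of May 17, 2006.

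[15] J.-P.P. Richard, Y. Li, and L.A. Miller. Valid inequalities for MIPs and group polyhedra from approximate liftings. *Mathematical Programming*, 118:253–277, 2009.
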